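# Clarke and Mordukhovich stationarity for conic complementarity constraints: two multiplier rules and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract** Mehlitz and Wachsmuth proved that a local minimizer of a program with a complementarity constraint over a closed convex cone is weakly stationary if the tightened problem satisfies the Kurcyusz–Robinson–Zowe constraint qualification. For the nonnegative orthant, this assumption even yields M-stationarity. We study how far the conclusion can be improved for other cones under the same assumption. If the cone lies in a finite-dimensional space, some weak multiplier also satisfies Clarke's condition. If, in addition, the cone and its polar are facially exposed, or the space has dimension at most three, the minimizer is M-stationary in the sense of the limiting normal cone. Two examples with affine data mark the limits. M-stationarity fails for a facially exposed cone in dimension four. For a sum of two Lorentz cones in a Hilbert space, even Clarke's condition fails, and no element can be removed from the cone of admissible weak multipliers.

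**Keywords** Mathematical Program with Complementarity Constraints · Constraint Qualification · M-Stationarity · Exposed Face · Programming in Banach Spaces

**Mathematics Subject Classification** 49J52 · 90C33 · 90C46 · 90C48

## 1 Introduction

Mathematical programs with complementarity constraints (MPCCs) violate the standard constraint qualifications. A common remedy is to impose regularity on an auxiliary problem without complementarity. Building on [15], Mehlitz and Wachsmuth [11] did this for an arbitrary closed convex cone in a reflexive Banach space. They showed that regularity of the tightened problem implies weak stationarity of local minimizers. For the nonnegative orthant their condition is MPCC-MFCQ, which is known to give M-stationarity, cf. [4]. The gap is pointed out in [11, Remark 3.1], where the appropriate notion of M-stationarity for general cones is left open.

A definition through the limiting normal cone was given in [10, Definition 3.2]. For semidefinite and second-order cones, M- and C-stationarity were derived under calmness in [3] and [16]. Gfrerer [5] treats general finite-dimensional constraints, assuming a Guignard condition and metric subregularity of a linearized system. For a class of MPCCs in Lebesgue spaces, pointwise M-stationarity is established in [8]. To our knowledge, it has remained open whether the condition of [11] alone implies M- or C-stationarity for general cones. It does not imply calmness, see Example 5.1.

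We obtain the following answers. Here $C\subseteq Z$ is the cone, the condition of [11] is assumed throughout, and the other spaces in the problem may be infinite-dimensional.

| Setting | C-stationarity | M-stationarity |
|---|---|---|
| $\dim Z\le 3$ | holds | holds |
| $\dim Z<\infty$, $C$ and $C^\circ$ facially exposed | holds | holds |
| $4\le\dim Z<\infty$ | holds | can fail |
| $Z$ an infinite-dimensional Hilbert space | can fail | can fail |

The positive results use Brouwer's theorem in place of an error bound. This is a classical device for multiplier rules, cf. Halkin [6]. For the orthant, Harder [7] used a topological argument to obtain conditions between M- and strong stationarity. As in [5], we reach limiting normals by way of the tangent cone. The Hilbert space example exploits the failure of Brouwer's theorem in infinite dimensions, cf. Kakutani [9]. Its cone is modelled on the familiar convex hull of a circle and a segment crossing it.

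Section 2 collects the tools. In Section 3 we introduce the stationarity concepts and prove the two multiplier rules. Section 4 contains the four-dimensional example and Section 5 the one in a Hilbert space.

## 2 Notation and preliminary results

We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. The polar cone, annihilator and linear hull of a set $S$ are $S^\circ$, $S^\perp$ and $\operatorname{lin}S$. For a closed convex set $K$ and $k\in K$, let $\mathcal R_K(k)=\operatorname{cone}(K-k)$ and $\mathcal T_K(k)=\operatorname{cl}\mathcal R_K(k)$. A face of a closed convex cone $C$ is *exposed* if it equals $C\cap z^\perp$ for some $z\in C^\circ$. The cone is *facially exposed* if all its nonempty faces are exposed.

For a closed subset $\Gamma$ of a Hilbert space, $\mathcal T_\Gamma(w)$ is the Bouligand tangent cone. The limiting normal cone $N_\Gamma(w)$ consists of the weak limits of sequences of Fréchet normals at points $w_j\to w$. We need two finite-dimensional facts [14, Theorem 8.15 and Proposition 6.27]:

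$$0\in\partial\phi(w)+N_\Gamma(w)\quad\text{if $w$ locally minimizes a finite convex function $\phi$ on $\Gamma$,}\tag{1}$$

$$N_{\mathcal T_\Gamma(w)}(w')\subseteq N_\Gamma(w)\quad\text{for all } w'\in\mathcal T_\Gamma(w).\tag{2}$$

Clarke's subdifferential $\partial^c$ of a Lipschitz function satisfies $\partial^c(-\varphi)=-\partial^c\varphi$, see [2]. Its definition therefore gives

$$0\notin\partial^c\varphi(\hat z)\iff \exists v:\ \liminf_{z\to\hat z,\ t\downarrow0}\frac{\varphi(z+tv)-\varphi(z)}{t}>0.\tag{3}$$

Let $C$ be a nonempty closed convex cone in a Hilbert space $Z$, which we identify with its dual. With $P$ denoting metric projections, put

$$\Gamma=\{(z,z^*)\in C\times C^\circ\mid\langle z,z^*\rangle=0\},\qquad \pi(z)=(P_Cz,P_{C^\circ}z),\qquad A(z,z^*)=z+z^*.$$

By Moreau's decomposition, $\pi\colon Z\to\Gamma$ is a bijection with inverse $A|_\Gamma$. It is $1$-Lipschitz because $P_C$ is firmly nonexpansive.

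Finally, let $b\colon X\to W$ be a continuously differentiable map between Banach spaces, let $K\subseteq W$ be closed and convex, and let $b(\hat x)\in K$. The Kurcyusz–Robinson–Zowe constraint qualification (KRZCQ) is

$$b'(\hat x)[X]-\mathcal R_K(b(\hat x))=W.\tag{4}$$

It is equivalent to $0\in\operatorname{int}(b(\hat x)+b'(\hat x)[X]-K)$. It ensures the KKT conditions if $\hat x$ locally minimizes a continuously differentiable function on $b^{-1}(K)$. It also yields $\operatorname{dist}(x,b^{-1}(K))=O(\operatorname{dist}(b(x),K))$ near $\hat x$. See [1, Proposition 2.95, Theorems 3.9 and 2.87]. We set

$$T_b=\{\delta\in X\mid b'(\hat x)\delta\in\mathcal T_K(b(\hat x))\}.$$

The next lemma provides feasible points that depend continuously on a parameter.

**Lemma 2.1** *Assume (4). Let $B$ be a compact metric space, let $\delta_1,\dots,\delta_n\in T_b$, and let $\chi_1,\dots,\chi_n\colon B\to[0,\infty)$ be continuous. Put $\delta=\sum_i\chi_i\delta_i$. For small $t>0$ there are continuous maps $x_t\colon B\to b^{-1}(K)$ with $x_t=\hat x+t\delta+o(t)$ uniformly on $B$.*

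*Proof* Write $\hat b=b(\hat x)$. The multifunction $w\mapsto\{\xi\mid \hat b+b'(\hat x)\xi-w\in K\}$ has a closed convex graph, and $0$ is interior to its domain. By the Robinson–Ursescu theorem, it is lower semicontinuous on an open ball around $0$. By Michael's theorem [12], it has a continuous selection there.

Composing this selection with small continuous functions $B\to W$ shows that the constraint $b\circ x\in\mathcal C(B,K)$ on the Banach space $\mathcal C(B,X)$ satisfies KRZCQ at the constant function $\hat x$. The map $x\mapsto b\circ x$ is continuously differentiable since $B$ is compact.

Choose $m>0$ with $\sum_i\chi_i\le m$, and choose $k_i(t)\in K$ with $k_i(t)=\hat b+tm\,b'(\hat x)\delta_i+o(t)$. The continuous function $\hat b+\sum_i m^{-1}\chi_i\,(k_i(t)-\hat b)$ takes values in $K$ and differs from $b\circ(\hat x+t\delta)$ by $o(t)$ uniformly. The error bound in $\mathcal C(B,X)$ yields the claim. ∎

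## 3 Multiplier rules for conic MPCCs

### 3.1 The problem and its stationarity concepts

We consider

$$a(x)\to\min,\qquad b(x)\in K,\qquad g(x):=(c(x),d(x))\in\Gamma.\tag{5}$$

Here $X$ and $W$ are reflexive Banach spaces, $K$, $Z$ and $\Gamma$ are as in Section 2, and $a\colon X\to\mathbb R$, $b\colon X\to W$ and $c,d\colon X\to Z$ are continuously Fréchet differentiable.

Fix a feasible point $\hat x$, and write $\hat w=(\hat c,\hat d)=g(\hat x)$ and $\hat z=\hat c+\hat d$. All derivatives are taken at $\hat x$. The tightened problem of [11] replaces $\Gamma$ by its convex subset $F\times G$, where

$$F=C\cap(C^\circ\cap\hat c^\perp)^\perp,\qquad G=C^\circ\cap(C\cap\hat d^\perp)^\perp .$$

With $\mathcal R=\mathcal R_F(\hat c)\times\mathcal R_G(\hat d)$, KRZCQ for this problem reads

$$(b',g')[X]-\mathcal R_K(b(\hat x))\times\mathcal R=W\times Z^2.\tag{TCQ}$$

This is condition (10) of [11]. It implies (4).

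**Definition 3.1** A pair $s=(\nu,\mu)\in Z^2$ is a *multiplier* at $\hat x$ if $0=a'+b'^*\varrho+g'^*s$ for some $\varrho\in\mathcal T_K(b(\hat x))^\circ$. It is

1. a *weak multiplier* if $s\in\mathcal R^\circ$,
2. a *C-multiplier* if $0\in\partial^c\langle s,\pi(\cdot)\rangle(\hat z)$,
3. an *M-multiplier* if $s\in N_\Gamma(\hat w)$.

The point $\hat x$ is weakly, C- or M-stationary if it has a multiplier of the respective kind.

The first concept is that of [11]. By [11, Theorem 3.1], every local minimizer satisfying (TCQ) has a weak multiplier. The other two follow [3, 10, 16]. For $C=\mathbb R^k_+$ they add to weak stationarity the classical conditions on the biactive indices: $\nu_i\mu_i\le0$ for C-stationarity, and $\nu_i\mu_i=0$ or $\nu_i<0<\mu_i$ for M-stationarity.

Let $E=\mathcal R\cap(-\mathcal R)$. If $\dim Z<\infty$, we call

$$\kappa=\dim\operatorname{lin}\mathcal R-\dim E$$

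the *defect* of $\hat w$. It vanishes exactly when $\mathcal R$ is a subspace.

**Lemma 3.1** *Let $\dim Z<\infty$. If $C$ and $C^\circ$ are facially exposed, then $\kappa=0$. If $\dim Z\le3$, then $\kappa\le1$.*

*Proof* The cones $F$ and $G$ are the smallest exposed faces containing $\hat c$ and $\hat d$. Let $F_0$ and $G_0$ be the smallest faces containing these points. The cone $\mathcal R_F(\hat c)$ spans $\operatorname{lin}F$, and its largest subspace is $\operatorname{lin}F_0$. The same holds for $G$. Hence

$$\kappa=(\dim F-\dim F_0)+(\dim G-\dim G_0),$$

which proves the first claim.

Let $\dim Z\le3$ and, say, $F_0\ne F$. Then $F_0$ differs from the exposed faces $C\cap(-C)$ and $C$. In particular, $\hat c$ lies on the relative boundary of $C$, and a proper supporting hyperplane shows $F\neq C$. Thus $1\le\dim F_0<\dim F<\dim C\le3$, so $\dim F_0=1$ and $\dim F=2$. Since $G\perp F$, we get $\dim G\le1$. The same reasoning applied to $C^\circ$ now excludes $G_0\ne G$. ∎

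### 3.2 A consequence of Brouwer's theorem

For the rest of Section 3, let $\dim Z<\infty$ and let $\hat x$ be a local minimizer of (5) satisfying (TCQ). In the Euclidean space $Y=\mathbb R\times Z^2$ we define

$$\mathcal L=\{(a'\delta+r,\ g'\delta)\mid\delta\in T_b,\ r\ge0\},\qquad Q=-\mathcal L^\circ,\qquad \Sigma=\{\sigma\in Q\mid \|\sigma\|=1\}.$$

A vector $\sigma\in Y$ is always split as $\sigma=(s_0,s)$. If $s$ is a multiplier, then $(1,s)\in Q$.

**Lemma 3.2** *Let $(s_0,s)\in Q$. Then $s_0\ge0$. If $s_0>0$, then $s/s_0$ is a multiplier. If $s_0=0$ and $s\in\mathcal R^\circ$, then $s=0$.*

*Proof* The first claim follows from $(1,0)\in\mathcal L$. If $s_0>0$, then $\delta=0$ minimizes $a'\delta+\langle s/s_0,g'\delta\rangle$ subject to $b'\delta\in\mathcal T_K(b(\hat x))$. This problem satisfies KRZCQ, and its KKT conditions give the second claim. Finally, (TCQ) implies $g'[T_b]-\mathcal R=Z^2$. In the situation of the third claim, $\langle s,\cdot\rangle$ is nonnegative on this set, so $s=0$. ∎

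For $t>0$ we introduce the difference quotients

$$D_t(h)=t^{-1}\big(\pi(\hat z+th)-\hat w\big).$$

They are $1$-Lipschitz and vanish at $h=0$. Moreover,

$$\hat w+tw\in\Gamma\quad\Longrightarrow\quad D_t(Aw)=w.\tag{6}$$

Both multiplier rules rest on the following lemma.

**Lemma 3.3** *There are no continuous map $h\colon\Sigma\to Z$, number $\varepsilon>0$ and sequence $t_j\downarrow0$ such that*

$$\langle s,D_{t_j}(h(\sigma))\rangle\ge\varepsilon\qquad\text{for all }\sigma\in\Sigma\text{ and all }j.\tag{7}$$

*Proof* Suppose that they exist. Extend $h$ continuously to the closed unit ball $B$ of $Y$, and let $L=\max_B\|h\|$. By equicontinuity, the left-hand side of (7) is at least $\varepsilon/2$, for all $j$, on a relatively open neighborhood $U$ of $\Sigma$ in the sphere $\partial B$.

Each $\sigma\in\partial B\setminus U$ has a negative inner product with some element of $\mathcal L$. By compactness and scaling, we find $y_i=(a'\delta_i+r_i,g'\delta_i)\in\mathcal L$, $i=1,\dots,n$, such that the functions $\chi_i(\sigma)=\langle\sigma,y_i\rangle^-$ satisfy

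$$\sum_i\chi_i^2\ge L+\varepsilon\quad\text{on }\partial B\setminus U.$$

Take $x_t$ from Lemma 2.1 and define the continuous map $\Psi_t\colon B\to Y$ by

$$\Psi_t(\sigma)=\frac1t\Big(a(x_t(\sigma))-a(\hat x)+t\sum_i\chi_i(\sigma)r_i+t^2,\ \ g(x_t(\sigma))-\pi(\hat z+th(\sigma))\Big).$$

Uniformly on $B$, we have $\Psi_t(\sigma)=\sum_i\chi_i(\sigma)y_i-(0,D_t(h(\sigma)))+o(1)$. Consequently,

$$\langle\sigma,\Psi_{t_j}(\sigma)\rangle=-\sum_i\chi_i(\sigma)^2-\langle s,D_{t_j}(h(\sigma))\rangle+o(1)\le-\frac\varepsilon2+o(1)$$

uniformly on $\partial B$. For large $j$, Brouwer's theorem provides a zero $\sigma_j\in B$ of $\Psi_{t_j}$. The points $x_{t_j}(\sigma_j)$ are feasible for (5), converge to $\hat x$, and have objective value at most $a(\hat x)-t_j^2$. This contradicts local optimality. ∎

### 3.3 C-stationarity for arbitrary cones

**Theorem 3.1** *Let $\dim Z<\infty$, and let $\hat x$ be a local minimizer of (5) satisfying (TCQ). Then there is a weak multiplier $(\nu,\mu)$ which is also a C-multiplier and satisfies $\nu\in\mathcal T_{C^\circ}(\hat d)$.*

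*Proof* The convex set $\mathcal F=(C\cap\hat d^\perp)\times G$ satisfies $F\times G\subseteq\mathcal F\subseteq\Gamma$. Put $\mathcal R'=\mathcal R_{\mathcal F}(\hat w)$. Every $(\nu,\mu)\in(\mathcal R')^\circ$ lies in $\mathcal R^\circ$ and has $\nu\in(C\cap\hat d^\perp)^\circ=\mathcal T_{C^\circ}(\hat d)$. It therefore suffices to find a C-multiplier in $(\mathcal R')^\circ$.

Suppose that there is none. By Lemma 3.2, every $\sigma\in\Sigma$ satisfies $s\notin(\mathcal R')^\circ$ or $0\notin\partial^c\langle s,\pi(\cdot)\rangle(\hat z)$. Using (3), the Lipschitz continuity of $\pi$ and compactness, we obtain $\eta>0$ and a finite open cover $(U_i)_{i\in I\cup J}$ of $\Sigma$, with $I\cap J=\emptyset$, such that:

- for $i\in I$ there is $e_i\in\mathcal R'$ with $\langle s,e_i\rangle\ge1$ for all $\sigma\in U_i$;
- for $i\in J$ there is $v_i\in Z$ with $\langle s,\pi(z+tv_i)-\pi(z)\rangle\ge t$ whenever $\sigma\in U_i$, $\|z-\hat z\|<\eta$ and $0\le t<\eta$.

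Let $(\chi_i)$ be a subordinate partition of unity, and set

$$e(\sigma)=\sum_{i\in I}\chi_i(\sigma)e_i,\qquad h(\sigma)=Ae(\sigma)+\sum_{i\in J}\chi_i(\sigma)v_i.$$

For small $t$, independently of $\sigma$, convexity gives $\hat w+te(\sigma)\in\mathcal F$. Hence $D_t(Ae(\sigma))=e(\sigma)$ by (6). Adding the increments $t\chi_i(\sigma)v_i$ to $\hat z+tAe(\sigma)$ one at a time, we obtain

$$\langle s,D_t(h(\sigma))\rangle\ge\sum_{i\in I}\chi_i(\sigma)+\sum_{i\in J}\chi_i(\sigma)=1$$

for all $\sigma\in\Sigma$ and all small $t$. This contradicts Lemma 3.3. ∎

**Remark 3.1** For $C=\mathbb R^k_+$, Theorem 3.1 gives $\nu_i\le0$ and $\nu_i\mu_i\le0$ on the biactive indices. This implies M-stationarity and is a condition of the kind studied in [7]. Thus the classical result does have an extension to all finite-dimensional cones. Section 4 shows that the extension through $N_\Gamma(\hat w)$ is false in this generality.

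### 3.4 M-stationarity for defect at most one

We first show that, to first order, $\Gamma$ is invariant under translations along $E$.

**Lemma 3.4** *For every $h\in Z$, we have $D_t(h+Ae)-D_t(h)\to e$ as $t\downarrow0$, uniformly for $e$ in bounded subsets of $E$.*

*Proof* The maps $D_t$ are $1$-Lipschitz and $E$ is finite-dimensional, so it suffices to treat a fixed $e=(e_1,e_2)$. Choose $\alpha>0$ with $\hat w\pm\alpha e\in F\times G$. Let $\theta=t/\alpha<1$, $(u,u^*)=D_t(h)$ and $(p,p^*)=\hat w+t(u,u^*)\in\Gamma$. Define

$$(q,q^*)=(1-\theta)(p,p^*)+\theta(\hat w+\alpha e)=\hat w+t\big((1-\theta)D_t(h)+e\big)\in C\times C^\circ.$$

Since $\hat w-\alpha e\in C\times C^\circ$, we have

$$\langle p,\hat d+\alpha e_2\rangle\ge2\langle p,\hat d\rangle,\qquad\langle\hat c+\alpha e_1,p^*\rangle\ge2\langle\hat c,p^*\rangle.$$

Furthermore, $\langle p,\hat d\rangle+\langle\hat c,p^*\rangle=-t^2\langle u,u^*\rangle\ge-\frac12t^2\|h\|^2$. Both $(p,p^*)$ and $\hat w+\alpha e$ are complementary pairs, so

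$$\langle q,q^*\rangle=\theta(1-\theta)\big(\langle p,\hat d+\alpha e_2\rangle+\langle\hat c+\alpha e_1,p^*\rangle\big)\ge-\theta t^2\|h\|^2.$$

Let $(\bar q,\bar q^*)=\pi(q+q^*)$. Then $q-\bar q=\bar q^*-q^*$, and therefore

$$\|q-\bar q\|^2=\langle q-\bar q,\bar q^*-q^*\rangle\le-\langle q,q^*\rangle\le\theta t^2\|h\|^2.$$

As $q+q^*=\hat z+t((1-\theta)h+Ae)$, this means

$$D_t((1-\theta)h+Ae)=(1-\theta)D_t(h)+e+O(\sqrt\theta).$$

The claim follows because $\theta\to0$. ∎

**Theorem 3.2** *Let $\dim Z<\infty$, and let $\hat x$ be a local minimizer of (5) satisfying (TCQ).*

1. *If $\kappa\le1$, in particular if $\dim Z\le3$, then $\hat x$ is M-stationary.*
2. *If $\kappa=0$, in particular if $C$ and $C^\circ$ are facially exposed, then some weak multiplier is an M-multiplier. If, moreover, there is only one weak multiplier, it belongs to $\mathcal T_\Gamma(\hat w)^\circ$.*

*Proof* Let $\kappa\le1$. Put $\mathcal T=\mathcal T_\Gamma(\hat w)$, $Q_0=Q\cap(\mathbb R\times E^\perp)$ and $\Sigma_0=\Sigma\cap Q_0$. The compact set $\Sigma_0$ is nonempty, because a weak multiplier exists and $\mathcal R^\circ\subseteq E^\perp$.

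*Step 1: for each $w\in\mathcal T$ there is $\sigma\in\Sigma_0$ with $\langle s,w\rangle\le0$.* Otherwise, compactness yields $m>0$ such that

$$\min_{\sigma\in\Sigma}\big(\langle s,w\rangle+m\|P_Es\|^2\big)>0.$$

By (6) and the definition of $\mathcal T$, there are $t_j\downarrow0$ with $D_{t_j}(Aw)\to w$. For $h(\sigma)=A(w+mP_Es)$, Lemma 3.4 gives $D_{t_j}(h(\sigma))\to w+mP_Es$ uniformly on $\Sigma$. This contradicts Lemma 3.3.

*Step 2: some $y\in\mathbb R\times\mathcal T$ satisfies $\langle\sigma,y\rangle>0$ for all $\sigma\in\Sigma_0$.* Since $\kappa\le1$, we have $\mathcal R=E+\mathbb R_+e$ for some vector $e$, possibly zero. Thus each $s\in E^\perp$ satisfies $s\in\mathcal R^\circ$ or $-s\in\mathcal R^\circ$. By Lemma 3.2, the convex cone $Q_0$ contains no line, so $0\notin\operatorname{conv}\Sigma_0$.

By Lemma 3.2 again, the compact set $\operatorname{conv}\Sigma_0$ does not meet the closed convex cone $\{0\}\times\mathcal R^\circ$. Strict separation gives the desired $y$ in $\mathbb R\times\operatorname{cl}\mathcal R\subseteq\mathbb R\times\mathcal T$.

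*Step 3: construction of the multiplier.* The function $\psi(y)=\min_{\sigma\in\Sigma_0}\langle\sigma,y\rangle$ is concave, positively homogeneous and $1$-Lipschitz. If $(r,w)\in\mathbb R\times\mathcal T$ and $\psi(r,w)>0$, then $r>0$ by Step 1. Together with Step 2, this shows that

$$v=\inf\{r\mid (r,w)\in\mathbb R\times\mathcal T,\ \psi(r,w)=1\}$$

is finite and nonnegative. By homogeneity, the convex function $\phi(r,w)=r-v\psi(r,w)$ is nonnegative on the closed set

$$S=\{y\in\mathbb R\times\mathcal T\mid\psi(y)\ge1/2\}.$$

For $j\ge3$, choose $y_j\in S$ with $\psi(y_j)=1$ and $\phi(y_j)\le j^{-2}$. Let $y_j'$ minimize $\phi+\|\cdot-y_j\|^2$ on $S$. Then $\|y_j'-y_j\|\le1/j$, so $\psi(y_j')>1/2$, and $y_j'$ is a local minimizer on $\mathbb R\times\mathcal T$. All subgradients of $-\psi$ lie in $-\operatorname{conv}\Sigma_0$. Hence (1) and (2) yield $\sigma_j\in\operatorname{conv}\Sigma_0$ with

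$$v\sigma_j-(1,0)-2(y_j'-y_j)\in\{0\}\times N_\Gamma(\hat w).$$

An accumulation point $(s_0,s)\in Q_0$ of $(\sigma_j)$ satisfies $vs_0=1$ and $vs\in N_\Gamma(\hat w)$. By Lemma 3.2, $vs=s/s_0$ is an M-multiplier, and it lies in $E^\perp$.

If $\kappa=0$, then $E^\perp=\mathcal R^\circ$, so this multiplier is weak. In that case $\Sigma_0$ consists of the normalized vectors $(1,s)$ with $s$ a weak multiplier. The last assertion thus follows from Step 1. The particular cases follow from Lemma 3.1. ∎

**Remark 3.2** The bilevel constraint qualifications (18) and (20) of [11] imply (TCQ) for the KKT reformulation, see [11, Remark 4.2]. Hence Theorems 3.1 and 3.2 also strengthen the first statement of [11, Theorem 4.1] whenever the lower level cone satisfies their assumptions.

## 4 Failure of M-stationarity in dimension four

In this section and the next, $X=Z^2$, $x=(c,d)$, $g$ is the identity and $K=\{0\}$. Condition (TCQ) then reduces to

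$$b'[\mathcal R]=W.\tag{8}$$

Consider the cone

$$C=\{c\in\mathbb R^4\mid c\ge0,\ c_3^2\le2c_1c_2,\ c_4^2\le2c_1c_2\}.$$

It is defined by linear matrix inequalities and is therefore facially exposed [13]. Maximizing $\langle c,d\rangle$ first over $c_3$ and $c_4$ gives

$$C^\circ=\{d\in\mathbb R^4\mid d_1,d_2\le0,\ d_3^++d_4^+\le\sqrt{2d_1d_2}\}.$$

We study the problem

$$\begin{aligned}
12c_2+2(c_3+c_4)-3(d_3+d_4)&\to\min\\
c_1-1&=0\\
d_2+c_3+c_4+1&=0\\
d_3-d_4-c_3+c_4&=0\\
(c,d)&\in\Gamma
\end{aligned}\tag{9}$$

at $\hat c=(1,0,0,0)$ and $\hat d=(0,-1,0,0)$.

Define six vectors $r_i=(u,y)\in\mathbb R^2\times\mathbb R^2$ by the following table.

| | $r_1$ | $r_2$ | $r_3$ | $r_4$ | $r_5$ | $r_6$ |
|---|---|---|---|---|---|---|
| $u$ | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(1,1)$ | $(0,1)$ | $(0,0)$ |
| $y$ | $(0,-1)$ | $(1,0)$ | $(1,0)$ | $(0,1)$ | $(0,1)$ | $(-1,0)$ |

Let $\mathcal H$ be the union of the six sectors $\mathbb R_+r_i+\mathbb R_+r_{i+1}$, where $r_7=r_1$.

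**Lemma 4.1** *The points of $\Gamma$ with $c_1>0>d_2$ are exactly*

$$\Xi(\alpha,\beta,u,y)=\Big(\alpha\big(1,\tfrac12u^\top y,u\big),\ \beta\big(-\tfrac12u^\top y,-1,y\big)\Big),\qquad\alpha,\beta>0,\quad(u,y)\in\mathcal H.$$

*On $\mathcal H$ we have $|u_1-u_2|\le|y_1-y_2|$.*

*Proof* Write $c=\alpha(1,t,u)$ and $d=\beta(-\tau,-1,y)$. Put $m=\max(u_1,u_2)$ and $\gamma=y_1^++y_2^+$. Then $(c,d)\in C\times C^\circ$ means $u\ge0$, $t\ge m^2/2$ and $\tau\ge\gamma^2/2$. In that case

$$\frac{\langle c,d\rangle}{\alpha\beta}=u^\top y-t-\tau\le m\gamma-\frac{m^2}2-\frac{\gamma^2}2\le0.$$

Equality holds throughout if and only if $t=\tau=\frac12u^\top y$ and, for $i=1,2$,

$$u_i=\gamma\ \text{ if }y_i>0,\qquad u_i\in[0,\gamma]\ \text{ if }y_i=0,\qquad u_i=0\ \text{ if }y_i<0.$$

Distinguishing the signs of $y_1$ and $y_2$ gives the six sectors. If $y_1>0\ge y_2$, then $|u_1-u_2|\le y_1\le y_1-y_2$. The case $y_2>0\ge y_1$ is symmetric, and otherwise $u_1=u_2$. ∎

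**Theorem 4.1** *The point $\hat x=(\hat c,\hat d)$ is the unique global minimizer of (9). It satisfies (TCQ) and has defect $2$, but it is not M-stationary.*

*Proof* Every feasible point has $c_1=1$ and $d_2\le-1$, so Lemma 4.1 applies. The equations in (9) become

$$\alpha=1,\qquad\beta=1+u_1+u_2,\qquad\beta(y_1-y_2)=u_1-u_2.$$

If $u=0$, then $y_1=y_2$. If $u\ne0$, then $\beta>1$, and the inequality in Lemma 4.1 again forces $y_1=y_2$. Thus the feasible points correspond to $y=(\theta,\theta)$ and $u=(2\theta^+,2\theta^+)$ with $\theta\in\mathbb R$. Their objective value is

$$24(\theta^+)^2+8\theta^+-6\theta(1+4\theta^+)=2\theta^++6\theta^-.$$

Hence $\hat x$ is the unique global minimizer.

We have $F=C\cap\hat d^\perp=\mathbb R_+\hat c$ and $G=C^\circ\cap\hat c^\perp=\{0\}\times(-\mathbb R^3_+)$. Therefore

$$\mathcal R=\{(c,d)\mid c_2=c_3=c_4=d_1=0,\ d_3\le0,\ d_4\le0\},$$

and $\kappa=2$. On $\mathcal R$, the map $b'$ equals $(c_1,d_2,d_3-d_4)$. This proves (8).

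Suppose that $s=-a'-b'^*\varrho$ lies in $N_\Gamma(\hat w)$. Then there are Fréchet normals $s_j\to s$ at points $\Xi(\alpha_j,\beta_j,q_j)$, where $(\alpha_j,\beta_j,q_j)\to(1,1,0)$ and $q_j\in\mathcal H$. Varying $\alpha$ and $\beta$ shows that $s$ is orthogonal to $(\hat c,0)$ and $(0,\hat d)$. Thus $\varrho_1=\varrho_2=0$, and

$$\ell(u,y):=-\langle s,\Xi'(1,1,0)(0,0,u,y)\rangle=2(u_1+u_2)-3(y_1+y_2)+\varrho_3(y_1-y_2-u_1+u_2).$$

Regardless of $\varrho_3$,

$$\ell(r_2)=\ell(r_5)=-1,\qquad\ell(-r_3-r_4)=-2,\qquad\ell(-r_6-r_1)=-6.\tag{10}$$

At every $q\in\mathcal H$, one of the four vectors $\zeta$ appearing in (10) satisfies $q+t\zeta\in\mathcal H$ for small $t>0$. Indeed, $r_2$ or $r_5$ works on the four closed sectors having it as a generator. The remaining points lie in the relative interiors of the other two sectors, where $-r_3-r_4$ or $-r_6-r_1$ works.

Along a subsequence, the same $\zeta$ works for all $q_j$. Hence $\langle s_j,\Xi'(\alpha_j,\beta_j,q_j)(0,0,\zeta)\rangle\le0$. Passing to the limit gives $\ell(\zeta)\ge0$, contrary to (10). ∎

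**Remark 4.1** The bounds $\kappa\le1$ and $\dim Z\le3$ in Theorem 3.2 are thus best possible. Facial exposedness of $C$ alone does not suffice. Exchanging $c$ and $d$ shows the same for $C^\circ$. For $n>4$, we obtain an example in $\mathbb R^n$ by using $C\times\mathbb R_+^{n-4}$ and adding $\sum_{i>4}(c_i-d_i)$ to the objective, since the limiting normal cone of a product is the product of the limiting normal cones.

## 5 Sharpness of weak stationarity in a Hilbert space

Let $H\neq\{0\}$ be a Hilbert space and $Z=\mathbb R^3\times H$. The sum of the Lorentz cones

$$\{(c_1,c_2,c_3,0)\mid c_1,c_2\ge0,\ c_3^2\le2c_1c_2\}\quad\text{and}\quad\{(c_1,0,0,c_4)\mid\|c_4\|\le c_1\}$$

is the closed convex cone

$$C=\{c\in Z\mid c_2\ge0,\ c_1\ge\|c_4\|,\ c_3^2\le2c_2(c_1-\|c_4\|)\}.$$

Its polar is

$$C^\circ=\{d\in Z\mid d_1,d_2\le0,\ d_3^2\le2d_1d_2,\ \|d_4\|\le-d_1\}.$$

Again let $\hat c=(1,0,0,0)$ and $\hat d=(0,-1,0,0)$. Then $F=C\cap\hat d^\perp$ is the second Lorentz cone, and $G=C^\circ\cap\hat c^\perp=\mathbb R_+\hat d$. Hence

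$$\mathcal R=\{(c,d)\mid c_2=c_3=d_1=d_3=0,\ d_4=0\}\tag{11}$$

is a closed subspace, as in the case $\kappa=0$ of Theorem 3.2.

**Lemma 5.1** *Every $(c,d)\in\Gamma$ satisfies*

$$\langle c_4,d_4\rangle=-d_1\|c_4\|.\tag{12}$$

*If $s=(\nu,\mu)$ lies in $N_\Gamma(\hat w)$ or satisfies $0\in\partial^c\langle s,\pi(\cdot)\rangle(\hat z)$, then $\nu_3+\mu_3=0$.*

*Proof* The vectors $(c_1-\|c_4\|,c_2,c_3,0)$ and $(\|c_4\|,0,0,c_4)$ belong to $C$ and add up to $c$. So both are orthogonal to $d$. The second relation is (12).

Let $w=(c,d)\in\Gamma$ be close to $\hat w$. Put $\alpha=c_1-\|c_4\|$, $\beta=-d_2$ and $\theta_0=c_3/\alpha$. The first orthogonality relation and the cone inequalities give

$$\theta_0\frac{d_3}\beta=\frac{c_2}\alpha-\frac{d_1}\beta\ge\frac{\theta_0^2}2+\frac{d_3^2}{2\beta^2}.$$

Hence $d_3=\beta\theta_0$, $c_2=\alpha\theta_0^2/2$ and $d_1=-\beta\theta_0^2/2$. By (12), there is $q\in H$ with $\|q\|\le1$, $\langle c_4,q\rangle=\|c_4\|$ and $d_4=-d_1q$. Thus $w=\gamma(\theta_0)$ for the curve

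$$\gamma(\theta)=\Big(\big(\alpha+\|c_4\|,\ \tfrac12\alpha\theta^2,\ \alpha\theta,\ c_4\big),\ \ \beta\big(-\tfrac12\theta^2,\ -1,\ \theta,\ \tfrac12\theta^2q\big)\Big),\tag{13}$$

which lies entirely in $\Gamma$.

As $w\to\hat w$ and $\theta\to0$, the derivative $\gamma'(\theta)$ converges in norm to $w^*=((0,0,1,0),(0,0,1,0))$, uniformly in $q$. Fréchet normals at $w$ are orthogonal to $\gamma'(\theta_0)$. Therefore limiting normals at $\hat w$ are orthogonal to $w^*$.

Moreover, $\gamma(\theta_0+t)=w+tw^*+o(t)$ as $(w,t)\to(\hat w,0)$. Applying the Lipschitz map $\pi\circ A$, which is the identity on $\Gamma$, gives

$$\lim_{z\to\hat z,\ t\to0}\frac{\pi(z+tAw^*)-\pi(z)}t=w^*.$$

If $\langle s,w^*\rangle\ne0$, then (3) with $v=\pm Aw^*$ shows that $0\notin\partial^c\langle s,\pi(\cdot)\rangle(\hat z)$. ∎

We now take $H=L^2(0,1)$ and $W=\mathbb R^2\times H$, and impose the constraints

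$$\begin{aligned}
&c_1=1,\qquad d_2=-1,\qquad (c,d)\in\Gamma,\\
&c_4(\omega)-\omega\,d_4(\omega)+\tfrac12(1-\omega)\,d_1=0\quad\text{for a.e. }\omega\in(0,1).
\end{aligned}\tag{14}$$

**Theorem 5.1** *The point $\hat x=(\hat c,\hat d)$ satisfies (TCQ) and is the only solution of (14). In particular, it minimizes every objective. Moreover:*

1. *Each $s\in\mathcal R^\circ$ is the only weak multiplier for some continuous linear objective.*
2. *For the objective $a(c,d)=c_3$, there is no C-multiplier, and no multiplier lies in the closed linear hull of $N_\Gamma(\hat w)$.*

*Proof* By (11), the restriction of $b'$ to $\mathcal R$ is the isomorphism $(c,d)\mapsto(c_1,d_2,c_4)$ onto $W$. This proves (8).

Let $(c,d)$ solve (14), and suppose that $\tau:=-d_1>0$. From (12) and $\|d_4\|\le\tau$ we get $c_4=\lambda d_4$ for some $\lambda\ge0$, where $\|d_4\|=\tau$ if $\lambda>0$. The last equation in (14) becomes

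$$(\lambda-\omega)\,d_4(\omega)=\tfrac12\tau(1-\omega).$$

For $0\le\lambda<1$ it has no solution in $L^2(0,1)$. For $\lambda\ge1$ it gives $|d_4|\le\tau/2$ almost everywhere, contrary to $\|d_4\|=\tau$.

Hence $d_1=0$, which implies $d=\hat d$ and $c_4=0$. Complementarity gives $c_2=0$, and then $c_3=0$. Thus $(c,d)=\hat x$.

For $s\in\mathcal R^\circ=\mathcal R^\perp$, take $a=-\langle s,\cdot\rangle$. The multipliers are the vectors $s-b'^*\varrho$. By (8), such a vector lies in $\mathcal R^\perp$ only if $\varrho=0$. This proves the first statement.

The equations in (14) involve neither $c_3$ nor $d_3$. For $a=c_3$, every multiplier therefore has $\nu_3+\mu_3=-1$. The second statement follows from Lemma 5.1. ∎

So, for this cone and this complementary pair, the weak stationarity statement of [11, Theorem 3.1] becomes false if $\mathcal R^\circ$ is replaced by any proper subset. The assumption $\dim Z<\infty$ cannot be dropped from Theorem 3.1, nor from Theorem 3.2 when $\mathcal R$ is a closed subspace.

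The finite-dimensional version of the same cone shows why Theorem 3.2 does not follow from the usual calmness arguments.

**Example 5.1** Let $H=\mathbb R$, and minimize $d_4$ subject to

$$c_1=1,\qquad d_2=-1,\qquad c_4=d_4-d_1+d_1^2,\qquad(c,d)\in\Gamma.$$

By (11), the defect at $\hat x$ is zero and (TCQ) holds. At a feasible point, $|d_4|\le-d_1$ gives $c_4\ge d_1^2$. If $d_1\neq0$, then (12) yields $d_4=-d_1>0$. If $d_1=0$, then $d_4=0$. Hence $\hat x$ is a global minimizer, and Theorem 3.2 applies.

Now consider the curve (13) with $\alpha=\beta=1$, $c_4=0$ and $q=-1$. Its points violate only the third equation, by $\theta^4/4$, while their objective value is $-\theta^2/2$. Thus the problem is not calm in the sense of Clarke, and its constraints admit no local Lipschitzian error bound.

**Remark 5.1** We close by delimiting what the counterexamples show.

1. In (9) and (14), the tightened and the relaxed problem of [11] coincide. The minimizers are therefore strongly stationary in the sense of [11, 15]. For these cones, that notion does not imply M-stationarity, which agrees with the caution in [11, Remark 3.2].
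2. Theorem 5.1 concerns one cone. It does not exclude stronger conclusions for particular infinite-dimensional cones, such as the one studied in [8].
3. Substituting $(c,d)=(y,z-y)$ turns both examples into bilevel programs whose lower level computes $y=P_Cz$. Their upper level constraints involve $y$, which the model in [11, Section 4] does not allow. Hence our sharpness statements concern [11, Theorem 3.1], and we do not claim them for [11, Theorem 4.1].

## References

1. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
2. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
3. Ding, C., Sun, D., Ye, J.J.: First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints. Math. Program. 147, 539–579 (2014)
4. Flegel, M.L., Kanzow, C.: On M-stationary points for mathematical programs with equilibrium constraints. J. Math. Anal. Appl. 310, 286–302 (2005)
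5. Gfrerer, H.: Linearized M-stationarity conditions for general optimization problems. arXiv:1807.08480 (2018)
6. Halkin, H.: Implicit functions and optimization problems without continuous differentiability of the data. SIAM J. Control 12, 229–236 (1974)
7. Harder, F.: New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints. arXiv:2109.01623 (2021)
8. Harder, F., Wachsmuth, G.: M-stationarity for a class of MPCCs in Lebesgue spaces. arXiv:2110.11693 (2021)
9. Kakutani, S.: Topological properties of the unit sphere of a Hilbert space. Proc. Imp. Acad. Tokyo 19, 269–271 (1943)
10. Mehlitz, P.: Contributions to complementarity and bilevel programming in Banach spaces. PhD thesis, TU Bergakademie Freiberg (2017)
11. Mehlitz, P., Wachsmuth, G.: Weak and strong stationarity in generalized bilevel programming and bilevel optimal control. Optimization 65, 907–935 (2016). Numbering follows the TU Bergakademie Freiberg preprint.
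12. Michael, E.: Continuous selections I. Ann. of Math. 63, 361–382 (1956)
13. Ramana, M., Goldman, A.J.: Some geometric results in semidefinite programming. J. Global Optim. 7, 33–50 (1995)
14. Rockafellar, R.T., Wets, R.J-B.: Variational Analysis. Springer, Berlin (1998)
15. Wachsmuth, G.: Mathematical programs with complementarity constraints in Banach spaces. J. Optim. Theory Appl. 166, 480–507 (2015)
16. Ye, J.J., Zhou, J.: First-order optimality conditions for mathematical programs with second-order cone complementarity constraints. SIAM J. Optim. 26, 2820–2846 (2016)
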